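# A RANDOMIZED METHOD FOR STRICTLY CONVEX BOUND-CONSTRAINED QUADRATIC OPTIMIZATION WITH $\tilde O(n^{2/3})$ ACTIVE-SET SUBPROBLEM SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic operation of an active-set method is a reduced solve, that is, the solution of a linear system whose matrix is a principal submatrix of the Hessian. We ask how many such solves are needed to minimize a strictly convex quadratic function of $n$ nonnegative variables. In our model the Hessian is accessible only through exact reduced solves with arbitrary right-hand sides, and other computation is not counted. We give a randomized algorithm that, with high probability, reaches accuracy $\varepsilon$ with $\tilde O(n^{2/3})$ solves involving only $O(\log n\,\log(n\kappa/\varepsilon))$ different active sets. Here $\kappa$ bounds the condition number, and $\tilde O$ hides powers of $\log(n\kappa/\varepsilon)$. No sign pattern, sparsity, or nondegeneracy is assumed. We also show that randomization is essential: in the same model, every deterministic algorithm needs $\Omega(n)$ solves in the worst case to reach constant accuracy when $\kappa=n^8$. The main tool is a random exchange process that, in $O(\log^2 n)$ rounds, finds an active set whose scaled tableau has few large singular values.

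**Key words.** convex quadratic optimization, active-set methods, oracle complexity, randomized algorithms, principal pivoting, determinantal distributions

**AMS subject classifications.** 90C20, 90C33, 90C60, 65K05, 68W20

## 1. Introduction.

Primal-dual active-set (PDAS) methods are widely used for bound-constrained quadratic optimization problems (BQPs). Each iteration partitions the variables into an active and an inactive set and solves a linear system in the inactive variables. Since many indices may change sets at once, one hopes that far fewer than $n$ of these *reduced solves* will be needed for a problem with $n$ variables. This hope is often fulfilled in practice, but worst-case theory has offered little support for it.

When the Hessian is an $M$-matrix, the method of Hintermüller, Ito, and Kunisch [11] changes the active set monotonically and so ends in $O(n)$ iterations. On obstacle problems it releases only one layer of nodes at a time [20]. Curtis and Han [6] allow inexact solves and partial updates of the partition, and prove finite termination for a class that includes small perturbations of $M$-matrices. For general positive definite Hessians, finite termination can be obtained through safeguards [7, 12], also with inexact solves [21], or through random exchanges [9]. These results do not bound the number of solves by a polynomial. Methods based on gradient projection have rates that depend on a power of the condition number $\kappa$ [8], namely $\sqrt\kappa$ after acceleration [19]. Finally, $n$ matrix-vector products reveal the whole Hessian. We know of no earlier method based on reduced solves whose cost is sublinear in $n$ and polylogarithmic in $\kappa$ for all strictly convex BQPs.

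Interior-point methods need only $\tilde O(\sqrt n)$ iterations [14], and $\tilde O(n^{1/3})$ for $M$-matrices [26]. They rely on a different operation, however: a solve with the Hessian plus an arbitrary positive diagonal matrix. With matrix-vector products alone, even randomized algorithms need $\Omega(n)$ products to solve a polynomially conditioned linear system accurately [3].

We prove two results. The main one is that a randomized algorithm solves every strictly convex BQP with nonnegativity constraints to high accuracy using $\tilde O(n^{2/3})$ exact reduced solves (Theorem 2). Only polylogarithmically many different matrices occur in these solves. The second is that no deterministic algorithm with the same access to the Hessian has a sublinear bound, even on polynomially conditioned problems (Theorem 3). Thus active-set linear algebra does suffice for a sublinear worst-case bound, but only with randomization.

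Our algorithm uses a partition as a preconditioner. This idea is familiar from basis preconditioning in interior-point methods [16, 22]. A basis of maximal volume gives a tableau with bounded entries [15, 22], which bounds its $j$th singular value by $O(n/\sqrt j)$. We need the bound $O(n/j)$ at a prescribed $j$. This is the order suggested by restricted invertibility [2, 24], but we must attain it without reading the matrix. We do so by approximately reversing a noise process applied to a determinantal distribution. Determinantal sampling of blocks is used in [17], sampling from such distributions in few parallel rounds is studied in [1], and reversed jump processes underlie discrete diffusion models [4]. Our analysis does not require accurate sampling. It rests on an exact drift identity that tolerates coarse steps and rough estimates.

Once a partition has been chosen, we halve the complementarity gap by a variant of Tseng's splitting method [25] applied with a low-rank model of the tableau. Low-rank models built from products were used for matrix games in [13], and the separate treatment of a few large coordinates is in the spirit of [5].

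Two remarks on scope are in order. First, the results concern the number of reduced solves in exact arithmetic. The algorithm also does substantial work with matrices that it has formed explicitly, and we make no claim about its running time. Second, it is not an instance of the PDAS framework of [6]. It solves systems with many right-hand sides for each partition, and its outer iterates follow a wide neighborhood of the central path.

Section 2 defines the model and states the theorems. Section 3 presents the algorithm and its analysis, and section 4 concludes. The lower bound is proved in Appendix A.

*Notation.* Index sets used as subscripts select subvectors and submatrices. The vector of ones is $e$, the $i$th unit vector is $e_i$, and $\Pi_{\mathcal S}$ is the diagonal projector onto the coordinates in $\mathcal S$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\triangle$ for symmetric difference. A *weight matrix* is a diagonal matrix with positive diagonal. A square matrix $B$, not necessarily symmetric, is *monotone* if $u^\top Bu\ge0$ for all $u$.

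## 2. Fundamentals.

For $n\ge2$ we consider
$$\text{(BQP)}\qquad \min_{x\in\mathbb R^n}\ c^\top x+\tfrac12x^\top Rx\quad\text{s.t.}\quad x\ge0 .$$
The problems with equality constraints and upper bounds studied in [6] take this form after the free variables are eliminated and the others are translated and reflected. In that case $R$ is the reduced Hessian. The following normalization can be arranged by scaling when bounds on the spectrum are available.

*Assumption* 1. The matrix $R$ is symmetric with $\kappa^{-1}I\preceq R\preceq I$, and $\|c\|_\infty\le1$. The quantities $n$, $\kappa$, and $c$ are known.

The solution $x^*$ and its multiplier $z^*=Rx^*+c$ are characterized by $\min\{x^*,z^*\}=0$. A *partition* $(\mathcal A,\mathcal I)$ of $\{1,\dots,n\}$ is identified with its active set $\mathcal A$. Given a partition and a vector $u\in\mathbb R^n$, a *reduced solve* is the following operation:
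$$\text{set } x_{\mathcal A}\leftarrow u_{\mathcal A},\quad\text{solve } R_{\mathcal I\mathcal I}x_{\mathcal I}=u_{\mathcal I}-R_{\mathcal I\mathcal A}u_{\mathcal A},\quad\text{and return } (x,Rx).\tag{1}$$
The choice $u_{\mathcal A}=0$, $u_{\mathcal I}=-c_{\mathcal I}$ gives the subspace solution computed in a PDAS iteration, and the partition is *optimal* if this solution is $x^*$. The choice $\mathcal I=\emptyset$ gives a product with $R$. For the problems in [6], operation (1) is a solve with the sparse saddle-point matrix in equation (2b) of that paper.

An *algorithm* obtains information about $R$ only through (1). It may choose partitions and vectors adaptively and may perform any computation on the answers.

**THEOREM 2.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Suppose that Assumption 1 holds, let $\varepsilon,\delta\in(0,\frac12]$, and put $L:=\log(n\kappa/\varepsilon)$. With probability at least $1-\delta$, the algorithm stops after at most*
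$$C\,n^{2/3}\,L\,\log^C(nL/\delta)$$
*reduced solves, which involve at most $CL\log n$ different partitions, and returns $x$ with*
$$x\ge0,\qquad z:=Rx+c\ge0,\qquad x^\top z\le\varepsilon^2 .$$
*In particular, $\|\min\{x,z\}\|\le\varepsilon$. If $2\sqrt\kappa\,\varepsilon$ is smaller than every positive entry of $x^*+z^*$, then the partition with $\mathcal I=\{i:x_i>z_i\}$ is optimal.*

The last statement allows degenerate indices, for which $x_i^*=z_i^*=0$. The next theorem, proved in Appendix A, shows that Theorem 2 has no deterministic counterpart.

**THEOREM 3.** *Let $n\ge32$, $\kappa=n^8$, and $c=-e$. For every deterministic algorithm that makes at most $n/16-1$ reduced solves, there is a matrix $R$ satisfying Assumption 1 for which the output $x$ has $\|\min\{x,Rx+c\}\|_\infty>\frac12$.*

## 3. Algorithm descriptions.

The algorithm alternates between two subroutines. The first (section 3.2) finds a partition suited to the current scaling of the variables. The second (section 3.3) uses this partition to change the complementarity gap by a constant factor. Since $n$ products determine $R$, we may assume that $n\ge27$. Throughout, we put
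$$\Lambda:=n^{1/3}\qquad\text{and}\qquad\gamma:=4\Lambda .$$

### 3.1. Tableaus and their models.

Given a partition and a weight matrix $D$, let $Q:=D^{-1/2}RD^{-1/2}$ and define the *tableau*
$$B=B(\mathcal A,D):=\begin{bmatrix}Q_{\mathcal A\mathcal A}-Q_{\mathcal A\mathcal I}Q_{\mathcal I\mathcal I}^{-1}Q_{\mathcal I\mathcal A}&\ Q_{\mathcal A\mathcal I}Q_{\mathcal I\mathcal I}^{-1}\\-Q_{\mathcal I\mathcal I}^{-1}Q_{\mathcal I\mathcal A}&\ Q_{\mathcal I\mathcal I}^{-1}\end{bmatrix},$$
with rows and columns kept in their original positions. It is characterized by
$$z=Qx\iff(z_{\mathcal A},x_{\mathcal I})=B\,(x_{\mathcal A},z_{\mathcal I}).\tag{2}$$
The symmetric part of $B$ is positive definite, and $B^\top=\Sigma B\Sigma$ for $\Sigma:=\Pi_{\mathcal A}-\Pi_{\mathcal I}$. Hence a product with $B$ or $B^\top$ costs one reduced solve. In (2) we have $x+z=(I+B)(x_{\mathcal A},z_{\mathcal I})$, which gives
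$$M(D):=D^{1/2}(R+D)^{-1}D^{1/2}=(I+Q)^{-1}=\Pi_{\mathcal I}+\Sigma(I+B)^{-1}.\tag{3}$$
Note that $0\prec M(D)\prec I$.

A *model for $D$* consists of a partition and a subspace $\mathcal V$ on which both $B$ and $B^\top$ are known, such that
$$\|PBP\|\le2\Lambda,\tag{4}$$
where $P$ is the orthogonal projector onto $\mathcal V^\perp$. Adding a vector to $\mathcal V$ costs two reduced solves and preserves (4).

**LEMMA 4.** *From a model one can form, without further solves, a monotone matrix $\hat B$ such that $E:=B-\hat B$ satisfies $E=PEP$ and $\|E\|\le\gamma$.*

*Proof.* Let $H$ and $J$ be the symmetric and skew-symmetric parts of $B$, and let the columns of $V$ be a basis of $\mathcal V$. Put $\hat H:=HV(V^\top HV)^{-1}V^\top H$, with $\hat H=0$ if $\mathcal V=\{0\}$, and $\hat B:=\hat H+J-PJP$. This matrix is monotone and is determined by $V$, $HV$, and $JV$. Since $0\preceq H-\hat H\preceq H$ and $(H-\hat H)V=0$, we have $H-\hat H=P(H-\hat H)P\preceq PHP$. Thus $E=PEP$ and $\|E\|\le\|PHP\|+\|PJP\|\le4\Lambda$. ∎

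A model for $D$ lets us approximate $M(D')$ for other weight matrices $D'$.

**LEMMA 5.** *Suppose that a model for $D$ is given. Let $D'$ be a weight matrix with $aD\preceq D'\preceq bD$, where $0<a\le1\le b$, and let $\eta\in(0,\frac12)$. There is a matrix within distance $\eta$ of $M(D')$ whose product with any vector can be computed with*
$$O\big(\Lambda\sqrt{b/a}\,\log^3(nb/(a\eta))\big)$$
*reduced solves, all with the partition of the model.*

*Proof.* By scaling we may take $D=I$; the normalization in Assumption 1 is not used here. Put $\rho:=(\eta a^2/(12b^2))^2$ and $\omega:=2\gamma$, and let
$$Y:=((\omega+1)I+\hat B)^{-1},\qquad G:=\omega((\omega+1)I+B)^{-1}.$$
Monotonicity gives $\|YE\|\le\frac12$ and $\|G\|\le\omega/(\omega+1)$. Therefore
$$G=\omega\sum_{j\ge0}(-YE)^jY\qquad\text{and}\qquad(I+B)^{-1}=\omega^{-1}\sum_{k\ge1}G^k .$$
Truncating the first series after $O(\log(n/\rho))$ terms and the second after $O(\Lambda\log(1/\rho))$ terms approximates $(I+B)^{-1}$ within $\rho$. The approximation is a polynomial in $Y$ and $E$, so it and its transpose can be applied with $O(\Lambda\log^2(n/\rho))$ solves. Substituting it in (3) and symmetrizing gives a symmetric $X_1$ within $\rho$ of $X_0:=(I+R)^{-1}$. The matrix $\tilde X:=(X_1+\rho I)/(1+2\rho)$ then satisfies $0\preceq\tilde X\preceq I$ and $\|\tilde X-X_0\|\le2\rho$.

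For $0\preceq X\preceq I$, define
$$Z(X):=I+X^{1/2}(D'-I)X^{1/2},\qquad F(X):=X^{1/2}Z(X)^{-1}X^{1/2}.$$
The spectrum of $Z(X)$ lies in $[a,b]$, and $F(X_0)=(R+D')^{-1}$. From $\|\tilde X^{1/2}-X_0^{1/2}\|\le\sqrt{2\rho}$ we obtain $\|F(\tilde X)-F(X_0)\|\le4b\sqrt{2\rho}/a^2$.

Chebyshev approximation provides a polynomial $\psi$ of degree $O(\sqrt{b/a}\log(1/(a\rho)))$ with $|\psi(\lambda)-1/\lambda|\le\rho$ on $[a,b]$. Hence
$$\tilde X\,\psi\big(I+(D'-I)\tilde X\big)=\tilde X^{1/2}\psi(Z(\tilde X))\tilde X^{1/2}$$
is within $\rho$ of $F(\tilde X)$, and the left-hand side requires only products with $\tilde X$ and $D'$. Multiplying on both sides by $D'^{1/2}$ approximates $M(D')$ within $b\rho+4b^2\sqrt{2\rho}/a^2\le\eta$. ∎

### 3.2. An algorithm for choosing a partition.

In this subsection we are given a model for $D$ and a weight matrix $D'$ with $\frac12D\preceq D'\preceq2D$. The goal is a model for $D'$.

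#### 3.2.1. The defect of a partition.

For a partition $\mathcal A$ and $t\in(0,1)$, put $\Omega:=t^{-1}\Pi_{\mathcal A}+t\,\Pi_{\mathcal I}$ and $M:=M(\Omega D')$. We define the *scores* and the *defect* by
$$\ell_i(\mathcal A,t):=\begin{cases}1-M_{ii},&i\in\mathcal A,\\ M_{ii},&i\in\mathcal I,\end{cases}\qquad\qquad\phi(\mathcal A,t):=\sum_{i=1}^n\ell_i(\mathcal A,t).$$

**LEMMA 6.** *At most $4\phi(\mathcal A,t)$ singular values of $B=B(\mathcal A,D')$ exceed $1/t$.*

*Proof.* By (2), $B(\mathcal A,\Omega D')=tB$. Hence (3) gives $K:=I-(I+tB)^{-1}=\Sigma(\Pi_{\mathcal A}-M)$. Since $M^2\preceq M$,
$$\|K\|_F^2\le|\mathcal A|-2\sum_{i\in\mathcal A}M_{ii}+\operatorname{tr}M=\phi .$$
Thus $\|Ky\|\le\frac12\|y\|$ for all $y$ in a subspace of codimension at most $4\phi$. For such $y$, the vector $u:=(I+tB)^{-1}y=y-Ky$ satisfies $\|tBu\|=\|Ky\|\le\|u\|$. These vectors $u$ form a subspace of the same codimension. ∎

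The scores have a probabilistic meaning. For any weight matrix $W$,
$$\det(R+W)=\sum_{(\mathcal A',\mathcal I')}\det(R_{\mathcal I'\mathcal I'})\prod_{i\in\mathcal A'}W_{ii},\qquad M(W)_{ii}=\frac{\partial\log\det(R+W)}{\partial\log W_{ii}},$$
where the empty determinant is $1$. Take $W=\Omega D'$ and draw a random partition with
$$\Pr[\mathcal A']\ \propto\ t^{|\mathcal A'\triangle\mathcal A|}\,\det(R_{\mathcal I'\mathcal I'})\prod_{i\in\mathcal A'}D'_{ii}.\tag{5}$$
Then $M_{ii}=\Pr[i\in\mathcal A']$, so that $\ell_i=\Pr[i\in\mathcal A'\triangle\mathcal A]$ and $\phi=\mathbb E|\mathcal A'\triangle\mathcal A|$.

The next lemma is the key to the method. Part (c) shows that if $t$ is decreased while each index changes sets at a rate close to its score, then the defect decreases roughly in proportion to $t$. We write $\Delta_i:=\phi(\mathcal A\triangle\{i\},t)-\phi(\mathcal A,t)$.

**LEMMA 7.** *For every partition and every $t\in(0,1)$, the following hold:*

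(a) $\|\ell(\mathcal A\triangle\{i\},t)-\ell(\mathcal A,t)\|_1\le2$, *and hence* $|\Delta_i|\le2$.

(b) $\partial_t\phi\ge0$ *and* $\|t\,\partial_t\ell\|_1\le2\phi$.

(c) *With $\theta:=t^2/(1-t^2)$,*
$$-t\,\partial_t\phi+\sum_{i=1}^n(\ell_i+\theta)\Delta_i=\theta n-(1+2\theta)\phi .\tag{6}$$

*Proof.* Let $\pi_j:=M(W)_{jj}$ and $w_i:=\log W_{ii}$. Differentiation gives $\partial\pi_i/\partial w_i=\pi_i(1-\pi_i)$ and $\partial\pi_j/\partial w_i=-M(W)_{ij}^2$ for $j\ne i$. Since $M(W)^2\preceq M(W)$,
$$\sum_{j\ne i}\Big|\frac{\partial\pi_j}{\partial w_i}\Big|\le\pi_i(1-\pi_i)=\frac{\partial\pi_i}{\partial w_i}.\tag{7}$$
Exchanging index $i$ changes only $w_i$. Integrating (7) shows that the other scores change by at most $1$ in total. The score $\ell_i$ also changes by at most $1$, which proves (a). Next, $|t\,\partial_tw_i|=1$ and $\pi_i(1-\pi_i)\le\ell_i$, so (7) gives the norm bound in (b).

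Let $\chi_i$ be the indicator of $i\in\mathcal A'\triangle\mathcal A$ under (5), and let $\chi:=\sum_i\chi_i$. Differentiating (5) gives $t\,\partial_t\phi=\operatorname{Var}\chi\ge0$, which completes (b).

Replacing $\mathcal A$ by $\mathcal A\triangle\{i\}$ multiplies the weights in (5) by $t^{1-2\chi_i}$, which is proportional to $\theta+\chi_i$. It also replaces $\chi$ by $\chi+1-2\chi_i$. Therefore
$$(\theta+\ell_i)\Delta_i=\mathbb E\big[(\theta+\chi_i)(\chi-\phi+1-2\chi_i)\big]=\operatorname{Cov}(\chi_i,\chi)+\theta-(1+2\theta)\ell_i .$$
Summing over $i$ gives (6). ∎

#### 3.2.2. Estimating the scores.

Most scores will be small, so they must be estimated with small relative error. As in [23], we express them through squared norms and apply a random projection. A resolvent integral takes the place of a square root of $R$, which is not available.

**LEMMA 8.** *Let $t\in[1/\Lambda,\frac12]$ and $h\in(0,\frac18]$. For any partition $\mathcal A$, one can compute a random vector $\hat\ell\ge0$ such that*
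$$\mathbb E\|\hat\ell-\ell(\mathcal A,t)\|_1\le h\,\big(\phi(\mathcal A,t)+tn\big).\tag{8}$$
*This takes $O(\Lambda^2h^{-5/2}\log^4(n/h))$ reduced solves, all with the partition of the given model for $D$.*

*Proof.* Let $W:=\Omega D'$ and $\bar\sigma:=2/(ht)$. Draw $\log\sigma$ uniformly from $[0,\log\bar\sigma]$, draw an independent standard Gaussian vector $g$, and put
$$\xi_i:=\frac{\log\bar\sigma}{\sigma}\cdot\begin{cases}[M(\sigma W)g]_i^2,&i\in\mathcal I,\\ [g-M(\sigma^{-1}W)g]_i^2,&i\in\mathcal A.\end{cases}$$
Fix $i$. Let $X:=W^{-1/2}RW^{-1/2}$ if $i\in\mathcal I$, and let $X$ be the inverse of this matrix if $i\in\mathcal A$. In both cases $\ell_i=[(I+X)^{-1}]_{ii}$, and the vector in brackets above is $\sigma(\sigma I+X)^{-1}g$. Thus
$$\mathbb E[\xi_i\mid\sigma]=\sigma\,[(\sigma I+X)^{-2}]_{ii}\log\bar\sigma\le\ell_i\log\bar\sigma$$
and
$$\mathbb E\xi_i=\int_1^{\bar\sigma}[(\sigma I+X)^{-2}]_{ii}\,d\sigma\in[\ell_i-1/\bar\sigma,\ \ell_i].$$
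The Gaussian fourth moment gives $\mathbb E\xi_i^2\le3\ell_i^2\log\bar\sigma$. The average of $\lceil3h^{-2}\log\bar\sigma\rceil$ independent copies of $\xi$ therefore has expected $1$-norm error at most $h\phi+htn/2$.

Now replace the two matrices $M(\sigma^{\pm1}W)$ by the approximations of Lemma 5 with $\eta:=ht/(12\log\bar\sigma)$. This changes $\xi$ by at most $6\eta\|g\|^2\log\bar\sigma$ in the $1$-norm, a quantity with expectation $htn/2$. This proves (8).

For $\sigma'\in[1/\bar\sigma,\bar\sigma]$, the diagonal entries of $\sigma'WD^{-1}$ lie in $[\sigma't/2,\,2\sigma'/t]$. Enlarging this interval to contain $1$, we may apply Lemma 5 with $b/a\le\max\{4/t^2,\,2\bar\sigma/t\}\le4\Lambda^2/h$. The stated cost follows. ∎

#### 3.2.3. Random exchanges.

Algorithm 1 lowers $t$ from $\frac12$ to $1/\Lambda$ and exchanges many indices in each round. The partitions that it visits enter only through the weights $\Omega$, so no reduced solve is made with them.

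---

**Algorithm 1.** Random exchange process.

1. Set $N\leftarrow\lceil40\log^2\Lambda\rceil$, $h\leftarrow\log(\Lambda/2)/N$, and $t_0\leftarrow\frac12$. Choose any partition $\mathcal A_0$.
2. For $k=0,\dots,N-1$:
   - (a) Compute $\hat\ell$ for $(\mathcal A_k,t_k)$ by Lemma 8.
   - (b) Form $\mathcal A_{k+1}$ by moving each index $i$ to the other set, independently, with probability $\frac12(1-\exp(-2h\hat\ell_i))$.
   - (c) Set $t_{k+1}\leftarrow t_k\exp(-h)$.
3. Return $\mathcal A_N$.

---

**THEOREM 9.** *The output of Algorithm 1 satisfies $\mathbb E\,\phi(\mathcal A_N,1/\Lambda)\le30n/\Lambda$.*

*Proof.* Condition on the history before round $k$, and put $\phi_k:=\phi(\mathcal A_k,t_k)$ and $m_k:=\phi_k+t_kn$. Given $\hat\ell$, let each index $i$ change sets at the times of an independent Poisson process of rate $\hat\ell_i$. Starting from $\mathcal A_k$, this defines a Markov chain $\mathcal A(s)$ for $0\le s\le h$, and $\mathcal A(h)$ has the law of $\mathcal A_{k+1}$. Write $\ell(s)$ and $\phi(s)$ for the scores and the defect at $(\mathcal A(s),\,t_k\exp(-s))$.

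By (8), the expected number of jumps is at most $2hm_k$. By Lemma 7(b), changing $t$ with $\mathcal A_k$ fixed moves the scores by at most $2h\phi_k$ in the $1$-norm. By Lemma 7(a), each jump moves them by at most $2$. Hence $\mathbb E\|\ell(s)-\ell(0)\|_1\le6hm_k$, and so
$$\mathbb E\phi(s)\ge\phi_k-6hm_k\qquad\text{and}\qquad\mathbb E\|\hat\ell-\ell(s)\|_1\le7hm_k .$$
The forward equation of the chain, identity (6), and the bounds $|\Delta_i|\le2$ and $\theta\le\frac43t_k^2$ give
$$\begin{aligned}\frac{d}{ds}\mathbb E\phi(s)&=\mathbb E\Big[-t\,\partial_t\phi+\sum_i\hat\ell_i\Delta_i\Big]\\&\le-\mathbb E\phi(s)+3\theta n+2\,\mathbb E\|\hat\ell-\ell(s)\|_1\ \le\ -\phi_k+4t_k^2n+20hm_k .\end{aligned}$$

Integrate over $[0,h]$, take total expectations, and put $f_k:=\mathbb E\phi_k/(t_kn)$. Since $(1-h)\exp(h)\le1$ and $\exp(h)\le2$, we obtain
$$f_{k+1}+1\le(1+40h^2)(f_k+1)+8ht_k .$$
Here $f_0\le2$, $40Nh^2\le1$, and $\sum_kht_k\le1$. Therefore $f_N+1\le11\exp(1)<30$. The result follows because $t_N=1/\Lambda$. ∎

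To turn such a partition into a model, we use two facts from [10, Theorems 9.2 and 10.5]. Let $j\ge2$ with $2j+1\le n$, let $B_m:=(BB^\top)^mB$, and let $\Gamma$ be an $n\times(2j+1)$ standard Gaussian matrix. If $P$ projects onto the orthogonal complement of the range of $B_m\Gamma$, then
$$\|PB\|^{2m+1}\le\|PB_m\|\qquad\text{and}\qquad\mathbb E\|PB_m\|_F\le\sqrt{2n}\;s_{j+1}(B)^{2m+1},\tag{9}$$
where $s_{j+1}(B)$ is the $(j+1)$st largest singular value.

**THEOREM 10.** *Let a model for $D$ be given, let $\frac12D\preceq D'\preceq2D$, and let $\delta'\in(0,\frac12]$. With probability at least $1-\delta'$, a model for $D'$ can be computed using $n^{2/3}\log^{O(1)}(n/\delta')$ reduced solves. Only the partitions of the two models occur in these solves.*

*Proof.* Run Algorithm 1 independently $\lceil\log_2(3/\delta')\rceil$ times. All defects below are taken at $t=1/\Lambda$. By Theorem 9 and Markov's inequality, some output has defect at most $60n/\Lambda$, except with probability $\delta'/3$.

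Apply Lemma 8 with $h=\frac18$ to each output. With probability at least $\frac34$, the number $\|\hat\ell\|_1$ is within $\frac12(\phi+n/\Lambda)$ of its defect $\phi$. Taking medians of $O(\log(1/\delta'))$ repetitions makes this hold for all outputs, except with probability $\delta'/3$. The output $\mathcal A$ with the smallest median then has defect at most $182n/\Lambda$.

By Lemma 6, the tableau $B=B(\mathcal A,D')$ has $s_{j+1}(B)\le\Lambda$ for $j:=\lceil728n/\Lambda\rceil$, provided that $j<n$. If $2j+1>n$, take $\mathcal V=\mathbb R^n$. Otherwise let $\mathcal V$ be the range of $B_m\Gamma$. By (9),
$$\Pr[\|PB\|>2\Lambda]\le\sqrt{2n}\,2^{-2m-1},$$
which is at most $\delta'/3$ for some $m=O(\log(n/\delta'))$. Finally, evaluate $B$ and $B^\top$ on a basis of $\mathcal V$.

The cost follows from Lemma 8, since $\Lambda^2=n/\Lambda=n^{2/3}$ and $1/h=O(\log n)$ in Algorithm 1. ∎

### 3.3. An algorithm for changing the gap.

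For $\mu>0$ and $\beta\ge1$, define the neighborhood
$$\mathcal N(\mu,\beta):=\{(x,z)>0:\ x_iz_i\ge\mu\text{ for all }i,\ \ x^\top z\le\beta n\mu\}.$$
Let $(x,z)\in\mathcal N(\mu,12)$, and suppose that a model for $D:=\operatorname{diag}(z_i/x_i)$ is available. Put
$$v:=\mu^{-1/2}D^{1/2}x=\mu^{-1/2}D^{-1/2}z\qquad\text{and}\qquad q:=v-Bv .$$
Then $v\ge e$ and $\|v\|^2\le12n$. Any vector $u'$, together with $w':=Bu'+q$, defines a pair
$$x':=\mu^{1/2}D^{-1/2}(u'_{\mathcal A},w'_{\mathcal I}),\qquad z':=\mu^{1/2}D^{1/2}(w'_{\mathcal A},u'_{\mathcal I}).\tag{10}$$
By (2), it satisfies $z'-Rx'=z-Rx$. Moreover, $x_i'z_i'=\mu u_i'w_i'$.

Algorithm 2 solves a sequence of complementarity problems in which $B$ is replaced by $\hat B$, and it accumulates their residuals in a vector $p$. When an entry of $p$ becomes large, its index is *frozen*. The corresponding row and column of $B$ are then computed, and that entry of the residual is zero from then on.

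---

**Algorithm 2.** Change of the gap by a factor $\tau\in\{\frac12,2\}$.

1. Set $p\leftarrow0$, $\mathcal F\leftarrow\emptyset$, and $T\leftarrow24\gamma\Lambda$.
2. Repeat the following until the step lengths $\alpha$ sum to $T$:
   - (a) Form $\hat B$ by Lemma 4, and set $\Pi\leftarrow I-\Pi_{\mathcal F}$.
   - (b) Find $u>0$ and $y>0$ with $y=Bp+q+(\hat B+\gamma\Pi)(u-p)$ and $2\tau\le u_iy_i\le3\tau$ for all $i$.
   - (c) Set $r\leftarrow Bu+q-y$.
   - (d) Take the largest $\alpha\in(0,1]$ for which $\|p-\alpha r/\gamma\|_\infty\le\Lambda$ and the step lengths sum to at most $T$. Set $p\leftarrow p-\alpha r/\gamma$.
   - (e) For each $i\notin\mathcal F$ with $|p_i|=\Lambda$, add $i$ to $\mathcal F$ and $e_i$ to $\mathcal V$.
3. Let $\bar u$ be the average of the vectors $u$ with weights $\alpha/T$. Set $u'\leftarrow\frac{23}{24}\bar u+\frac1{24}v$ and return $(x',z')$ from (10).

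---

**THEOREM 11.** *Given $(x,z)\in\mathcal N(\mu,12)$ and a model for $D=\operatorname{diag}(z_i/x_i)$, Algorithm 2 is well defined and makes $O(n^{2/3})$ reduced solves, all with the partition of the model. Its output satisfies*
$$(x',z')\in\mathcal N(\tau\mu,4)\qquad\text{and}\qquad z'-Rx'=z-Rx,$$
*and each ratio $z_i'/x_i'$ is within a factor $O(n)$ of $z_i/x_i$.*

*Proof.* Since $e_i\in\mathcal V$ for $i\in\mathcal F$, Lemma 4 gives $E=\Pi E\Pi$. The matrix $\hat B+\gamma\Pi$ has positive definite symmetric part, because both terms are monotone and $\hat B$ agrees with $B$ on the null space of $\Pi$. The complementarity problem in step 2(b) therefore has a central path [14], so the required point exists. Once $Bp$ has been computed, all data of this problem are explicit.

With $d:=\Pi(p-u)$, we have $r=(\gamma I-E)d$. In particular, $r_{\mathcal F}=0$. Thus frozen entries of $p$ stay at $\pm\Lambda$, and a positive step length is always possible. Furthermore,
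$$2\gamma\,r^\top(p-u)-\|r\|^2=\gamma^2\|d\|^2-\|Ed\|^2\ge0 .$$
Since $\alpha\le1$, the updated vector $p^+$ satisfies, for every $\zeta\in\mathbb R^n$,
$$\|p^+-\zeta\|^2\le\|p-\zeta\|^2-\frac{2\alpha}{\gamma}\,r^\top(u-\zeta).\tag{11}$$

We first bound the cost. We have $r=B(u-v)+v-y$. Monotonicity of $B$ and positivity of $u$, $v$, and $y$ give
$$r^\top(u-v)\ge(v-y)^\top(u-v)\ge-\|v\|^2-u^\top y\ge-18n .$$
Summing (11) with $\zeta=v$ shows that $\|p-v\|^2\le12n+36nT/\gamma=O(n\Lambda)$ at all times. Since $|\mathcal F|\Lambda^2\le\|p\|^2$, it follows that $|\mathcal F|=O(n/\Lambda)$. Every iteration but the last either has $\alpha=1$ or freezes an index. Hence there are at most $T+|\mathcal F|+1=O(n^{2/3})$ iterations. Each iteration costs two solves, and each frozen index costs two more.

We next examine the output. Let $\bar y$ and $\bar r$ be the averages of $y$ and $r$ with weights $\alpha/T$, and put $\lambda:=\frac1{24}$. Then $B\bar u+q=\bar y+\bar r$. For the final $p$ we have $\bar r=-\gamma p/T$, so $\|\bar r\|_\infty\le\lambda$. Since $v\ge e$,
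$$u'\ge(1-\lambda)\bar u+\lambda e,\qquad w'=(1-\lambda)(\bar y+\bar r)+\lambda v\ge(1-\lambda)\bar y+\lambda^2e .\tag{12}$$
The Cauchy–Schwarz inequality gives $\bar u_i\bar y_i\ge2\tau$. Hence $u_i'w_i'\ge2\tau(1-\lambda)^2\ge\tau$.

Summing (11) with $\zeta=0$ gives $\sum\alpha\,r^\top u\le0$. The function $u\mapsto u^\top(Bu+q)$ is convex, and it equals $u^\top y+u^\top r$ at each iterate. Its value at $\bar u$ is therefore at most $3\tau n$. Its value at $v$ is at most $12n$, so
$$u'^\top w'\le3\tau n+12\lambda n\le4\tau n .$$
Thus $(x',z')\in\mathcal N(\tau\mu,4)$.

Finally, $\min\{u_i',w_i'\}\ge\lambda^2$ by (12), and $u_i'w_i'\le8n$. Both $u_i'/w_i'$ and its reciprocal are therefore at most $8n/\lambda^4$. The last claim follows from (10). ∎

### 3.4. The complete algorithm.

No strictly feasible point is known at the start. Algorithm 3 therefore begins with the artificial linear term $c_0:=e-Re$ and increases the gap until $c_0$ can be replaced by $c$.

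To *update the model* means to move from the current weight matrix to $\operatorname{diag}(z_i/x_i)$ in steps that change each weight by a factor of at most $2$, applying Theorem 10 at each step.

---

**Algorithm 3.** Randomized method for (BQP).

1. Set $x\leftarrow e$, $z\leftarrow e$, and $\mu\leftarrow1$. Take the model for $D=I$ with $\mathcal I=\emptyset$ and $\mathcal V=\{0\}$.
2. While $\mu<(12\kappa n)^2$: replace $(x,z)$ by the output of Algorithm 2 with $\tau=2$, set $\mu\leftarrow2\mu$, and update the model.
3. Set $z\leftarrow Rx+c$ and $\mu\leftarrow\mu/2$, and update the model.
4. While $4n\mu>\varepsilon^2$: replace $(x,z)$ by the output of Algorithm 2 with $\tau=\frac12$, set $\mu\leftarrow\mu/2$, and update the model.
5. Return $x$.

---

*Proof of Theorem* 2. In step 1 the tableau is $R$, so (4) holds. Suppose for now that every application of Theorem 10 succeeds.

Throughout step 2, Theorem 11 gives $z=Rx+c_0$ and $(x,z)\in\mathcal N(\mu,4)$. Since $\|c_0\|\le\sqrt n$,
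$$\|x\|^2/\kappa\le x^\top Rx\le4n\mu+\sqrt n\,\|x\| .$$
As $\mu\ge1$, this implies $\|x\|\le3\kappa\sqrt{n\mu}$. At the end of step 2 we therefore have
$$z_i\ge\mu/x_i\ge4\sqrt n\ge2\|c-c_0\|_\infty .$$
Step 3 thus multiplies each $z_i$ by a number in $[\frac12,\frac32]$. After $\mu$ is halved, $(x,z)\in\mathcal N(\mu,12)$. Theorem 11 then applies throughout step 4, and the output satisfies $x>0$, $z=Rx+c>0$, and $x^\top z\le4n\mu\le\varepsilon^2$.

There are $O(L)$ calls of Algorithm 2. By Theorem 11, each update of the model needs $O(\log n)$ applications of Theorem 10, and each application introduces one partition. Choose $\delta'$ to be a sufficiently small constant multiple of $\delta/(L\log n)$. A union bound then gives the stated probability, and the bounds on solves and partitions follow.

The inequality $\min\{x_i,z_i\}^2\le x_iz_i$ gives $\|\min\{x,z\}\|\le\varepsilon$. Finally,
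$$(x-x^*)^\top R(x-x^*)=(x-x^*)^\top(z-z^*)\le x^\top z\le\varepsilon^2,$$
so $\|x-x^*\|\le\sqrt\kappa\,\varepsilon$ and $\|z-z^*\|\le\varepsilon$. Under the last hypothesis of the theorem, $x_i^*>0$ implies $x_i>z_i$, and $z_i^*>0$ implies $z_i>x_i$. Hence $x^*_{\mathcal A}=0$ and $z^*_{\mathcal I}=0$, so the partition is optimal. ∎

## 4. Conclusion.

We have shown that, with high probability, $\tilde O(n^{2/3})$ exact reduced solves suffice to minimize any strictly convex quadratic function over the nonnegative orthant to high accuracy, when other computation is not counted. Deterministic algorithms in the same model need $\Omega(n)$ solves on polynomially conditioned problems. The gain comes from selecting partitions for the spectrum of their tableau, using scores that can be estimated with random vectors.

The exponent $2/3$ balances about $\Lambda^2$ solves for iterating with a tableau whose unknown part has norm $O(\Lambda)$ against about $n/\Lambda$ solves for learning the rest. We have not proved a matching lower bound for randomized algorithms, and we do not know whether reduced solves can attain the interior-point bound $\tilde O(\sqrt n)$. It also remains to determine how much inexactness in the solves the method can tolerate.

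## Appendix A. A lower bound for deterministic algorithms.

We prove Theorem 3 with a resisting oracle in the sense of [18]. The matrix $R$ is fixed only after all queries have been answered.

*Proof of Theorem* 3. Append a final query that multiplies the output by $R$, so that there are at most $n/16$ queries. Let $\nu:=n^{-8}$. Let $S$ be the diagonal matrix with entries $n$ on the first $\lfloor n/2\rfloor$ indices and $1/n$ on the others. For a subspace $\mathcal X$, define $R$ by
$$R(S^{-1}\xi+S\zeta)=\nu S^{-1}\xi+S\zeta\qquad(\xi\in\mathcal X,\ \zeta\in\mathcal X^\perp).\tag{13}$$
The spaces $S^{-1}\mathcal X$ and $S\mathcal X^\perp$ are orthogonal complements, so Assumption 1 holds. The vector $x=S^{-1}\xi+S\zeta$ answers the query $(\mathcal A,u)$ exactly when
$$G\xi+\zeta=S^{-1}u,\qquad\text{where } G:=(\Pi_{\mathcal A}+\nu\Pi_{\mathcal I})S^{-2}.\tag{14}$$

The diagonal of $G$ takes values in $\{n^{-2},n^{-10}\}$ on the first group of indices and in $\{n^2,n^{-6}\}$ on the second. Select the more frequent value in each group. This gives disjoint sets $\mathcal S_1$ and $\mathcal S_2$, each of size at least $(n-1)/4$, on which $G$ equals $\sigma\rho$ and $\sigma/\rho$, respectively, for some $\sigma>0$ and $\rho\le n^{-2}$.

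The oracle maintains mutually orthogonal subspaces $\mathcal X$ and $\mathcal Z$, together with vectors $f\perp\mathcal X$ and $g\perp\mathcal Z$. Initially both subspaces are zero and $f=g=e$. Each query adds at most one dimension to each subspace.

Given a query, the oracle first solves
$$G(\xi_0+y)+\zeta_0+\sigma y=S^{-1}u,\qquad\xi_0\in\mathcal X,\quad\zeta_0\in\mathcal Z,\quad y\in(\mathcal X+\mathcal Z)^\perp .$$
This square system is nonsingular, as one sees by taking the inner product of the homogeneous equation with $\xi_0+y$. If $y=0$, the oracle answers with $(\xi,\zeta)=(\xi_0,\zeta_0)$.

Otherwise it chooses unit vectors $a$ and $b$, supported on $\mathcal S_1$ and $\mathcal S_2$, respectively, that are orthogonal to $\mathcal X$, $\mathcal Z$, $y$, $e$, $f$, and $g$. They exist because at most $n/8+2<(n-1)/4$ linear conditions are imposed on each. With $\alpha:=\|y\|/\sqrt{2\rho}$, put
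$$\xi_1:=y+\alpha(a-\rho b),\qquad\zeta_1:=\sigma\big(y+\alpha(b-\rho a)\big).$$
These vectors are orthogonal to each other and to $\mathcal X+\mathcal Z$, and $G\xi_1+\zeta_1=Gy+\sigma y$. Hence $(\xi_0+\xi_1,\zeta_0+\zeta_1)$ satisfies (14), and the oracle answers with this pair. It then adds $\xi_1$ to $\mathcal X$ and $\zeta_1$ to $\mathcal Z$, and sets
$$f\leftarrow f-\frac{f^\top y}{\alpha}\,a,\qquad g\leftarrow g-\frac{g^\top y}{\alpha}\,b .$$
This preserves $f\perp\mathcal X$ and $g\perp\mathcal Z$.

The update increases $\|f-e\|^2$ by at most $2\rho\|f\|^2$, which is at most $4/n$ as long as $\|f-e\|\le\frac12$. By induction, $\|f-e\|\le\frac12$ through all of the at most $n/16$ queries, and the same holds for $g$. All entries of $f$ and $g$ thus remain in $[\frac12,\frac32]$.

Define $R$ by (13) with the final $\mathcal X$. Since $\mathcal Z\subseteq\mathcal X^\perp$, all answers are correct for this matrix. Because of the last query, the output has the form $x=S^{-1}\xi+S\zeta$ with $\xi\in\mathcal X$ and $\zeta\in\mathcal Z$. With $\hat f:=n^{-4}Sf$ and $\hat g:=S^{-1}g$, it follows that
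$$\hat f^\top(x-Rx)=0\qquad\text{and}\qquad\hat g^\top(Rx-\nu x)=0 .$$
Adding these equations gives $q^\top x+p^\top Rx=0$, where $q:=\hat f-\nu\hat g$ and $p:=\hat g-\hat f$. Each ratio $\hat f_i/\hat g_i$ lies in $[n^{-6}/3,\,3n^{-2}]$, so $0<q<p$. For $z=Rx-e$ we obtain
$$q^\top x+p^\top z=-p^\top e<-\tfrac12(q+p)^\top e .$$
Therefore some entry of $x$ or $z$ is less than $-\frac12$. ∎
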